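\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Med}{\textup{Med}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Persuasive Sets and the Spread of Moderate Opinions in the Weighted-Median Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether a small group can win over a whole population is a basic question for any model of social influence. In the weighted-median opinion dynamics, an individual adopts an extreme opinion only after giving it more than half of their weight. This paper shows that a moderate opinion can do with far less. Call a set of like-minded individuals persuasive if its opinion takes over the network for some placement of the others on the two sides of that opinion and some update sequence. We prove that, in any directed and weighted network, a set is persuasive if every outsider gives more weight to the set than to any single outsider, and that this ratio is optimal. In undirected networks with link strengths at most one, every set that percolates under the absolute threshold 114 is persuasive, however large the degrees are. Two consequences concern undirected unweighted networks with independent, identically and continuously distributed initial opinions. With positive probability, at most $114n/(\delta+1)$ opinions survive among $n$ individuals of minimum degree $\delta$, which is tight up to the constant. Consensus itself has positive probability if the network has no self-loops and can be grown from a clique by linking each new node to at least 284 earlier ones. The proofs use a balancing lemma for square matrices and the recent solution of the Koml\'os conjecture.
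\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
In the weighted-median opinion dynamics of Mei et al.~\cite{MBCHD}, a randomly chosen individual moves at each step to a weighted median of the opinions around them. Opinions are copied and never created. A group that starts with distinct opinions can therefore agree only if the opinion of one member displaces all the others.

Mei, Hendrickx, Chen, Bullo and D\"orfler~\cite{MHCBD} turn this observation into a criterion. Consensus has positive probability exactly when a single individual holding opinion $0$ can convert a population that is suitably divided between the opinions $-1$ and $+1$. They prove that the criterion is NP-hard to test, and they give a graph-theoretic condition for it to fail.

The criterion raises a question about social power: \emph{how well connected must a group be for its opinion to be able to take over the network?} If all the other individuals lie on the same side of the group, the answer is majority contagion. Each convert must give the converted more than half of their weight, so on a complete network the group must contain half of the population. In the criterion of~\cite{MHCBD}, however, the opponents lie on both sides and can cancel each other. An individual whose neighbors are evenly divided can be tipped by one moderate. The difficulty is that a single division of the population has to serve everybody, and in general no division splits all the neighborhoods evenly.

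In this paper we show that the division and the order of the updates can be chosen together so that the cancellation is almost perfect. The support that a moderate opinion needs is then an absolute number of neighbors, independent of the degrees.

\subsection{Brief review of previous work}
The analysis in~\cite{MHCBD} has been extended to continuous time~\cite{HCDM}, to prejudiced individuals~\cite{ZLCM}, and to populations that mix median and averaging updates~\cite{CM}. The consensus criteria in these works concern consensus from \emph{every} initial condition, and they require the absence of certain cohesive sets in the sense of Morris~\cite{Morris}. The conditions in this paper allow any number of disjoint cohesive sets. The correspondence between median updates and majority updates of level sets, which we use throughout, appears in~\cite{MHCBD} and in work on the median process~\cite{ABB}.

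With two opinions, a set that can convert the network is known as a dynamic monopoly or a target set. In connected undirected unweighted networks, about half of the nodes always suffice~\cite{ABW,KSZ,AFG}, and complete networks show that large degrees do not reduce this fraction. With three or more unordered opinions, previous work studies the complexity of choosing a good update sequence for a given initial state~\cite{AFFG,BJK}.

Contagion with an absolute threshold, or bootstrap percolation~\cite{CLR}, behaves very differently. If $K$ active neighbors suffice to activate a node, then an undirected graph with degrees $d_i$ can be activated from at most $\sum_i K/(d_i+1)$ nodes~\cite{ABW,Reichman}. We are not aware of an earlier result that relates such constant thresholds to median dynamics on networks of unbounded degree.

Our tools come from discrepancy theory. We adapt the floating-variable method of Beck and Fiala~\cite{BF}. We also apply the theorem of Guo, Fang and Lu~\cite{GFL}, which settles the Koml\'os conjecture, along the maximum adjacency ordering of~\cite{TY,NI}.

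\subsection{Contribution}
We call a set \emph{persuasive} if its common opinion can take over the network when the other individuals are suitably placed on its two sides. We obtain the following results.

Firstly, in any directed and weighted network, a set is persuasive if every outsider gives it more weight than they give to any single outsider (Theorem~\ref{thm:direct}). In an unweighted network without self-loops, it is enough that every outsider listens to one member. In particular, an individual to whom everybody listens can convert the entire network, while counting for no more than any other neighbor.

Secondly, in undirected networks with link strengths at most one, direct contact is unnecessary. Every set that activates the network under bootstrap percolation with threshold $114$ is persuasive (Theorem~\ref{thm:contagion}). In the unweighted case with minimum degree $\delta$, this gives a persuasive set of at most $114n/(\delta+1)$ nodes, against the worst case of about $n/2$ for an extreme opinion. It gives the same bound on the least number of surviving opinions (Corollary~\ref{cor:survivors}).

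Thirdly, one individual suffices in every undirected unweighted network without self-loops that is grown from a clique with at least $284$ links per new node (Theorem~\ref{thm:single}). Such networks never exhibit almost-sure dissensus.

Finally, we show that the weight ratio in the first result is optimal, that the threshold in the second cannot be lowered to one, and that the order $n/\delta$ is attained on connected networks (Proposition~\ref{prop:sharp}). Like the criterion of~\cite{MHCBD}, our results describe what happens with positive probability. We do not claim that this probability is large.

\subsection{Organization}
Section~II fixes the notation and recalls the model. Section~III introduces persuasive sets, proves the main theorems and examines their sharpness. Section~IV lists open problems. The lemmas are proved in the appendices.

\section{Basic Definitions and Model Setup}
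Let $\V=\{1,\dots,n\}$ be the set of individuals. An influence network $\G(W)$ is given by a row-stochastic matrix $W=(w_{ij})$, where $w_{ij}$ is the weight that $i$ gives to $j$. For $\M\subseteq\V$, write $w_i(\M)=\sum_{j\in\M}w_{ij}$. A nonempty set $\M$ is \emph{cohesive} if $w_i(\M)\ge 1/2$ for all $i\in\M$.

A matrix $A=(a_{ij})\in[0,1]^{n\times n}$ with no zero row \emph{generates} $\G(W)$ if $w_{ij}=a_{ij}/\sum_k a_{ik}$. We call $a_{ij}$ the strength of the link $(i,j)$ and write $a_i(\M)=\sum_{j\in\M}a_{ij}$. Every network is generated by $A=W$. A network with a given generating matrix is \emph{undirected} if $A$ is symmetric, and \emph{unweighted} if all the entries of $A$ are $0$ or $1$. Self-loops are allowed unless they are explicitly excluded.

\begin{definition}[Weighted-median opinion dynamics~\cite{MBCHD,MHCBD}]\label{def:model}
Given $x\in\mathbb{R}^n$, an entry $z$ of $x$ is a weighted median for individual $i$ if
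\[
w_i(\{j: x_j<z\})\le \tfrac12\quad\text{and}\quad w_i(\{j: x_j>z\})\le\tfrac12 .
\]
Let $\Med_i(x;W)$ be the one nearest to $x_i$. At each time step, an individual $i$ is drawn uniformly and independently, and $x_i$ is replaced by $\Med_i(x;W)$.
\end{definition}

In statements about probability, the initial opinions are independent and have a common continuous distribution. They are then almost surely distinct, and all their $n!$ rankings are equally likely. The process almost surely reaches an equilibrium in finite time~\cite{MHCBD}. Denote by $\nu(W)$ the least $k$ such that, with positive probability, this equilibrium contains exactly $k$ distinct opinions. Almost-sure dissensus in the sense of~\cite{MHCBD} is the statement $\nu(W)\ge2$.

\section{Persuasive Sets in the Weighted-Median Opinion Dynamics}
We first express the conversion of a network as a system of inequalities for a choice of signs and an ordering. We then solve this system in three settings.

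\subsection{Important concepts and lemmas}
Given a set $\cS\subseteq\V$, we call the members of $\U=\V\setminus\cS$ \emph{outsiders}.

\begin{definition}[Persuasive set]\label{def:persuasive}
A nonempty set $\cS$ is persuasive if there is a state $x(0)\in\{-1,0,1\}^n$, vanishing exactly on $\cS$, from which some update sequence leads to consensus on $0$. It is \emph{persuasive in one pass} if the sequence can be chosen to consist of the outsiders, each appearing exactly once.
\end{definition}

In these terms, the criterion of~\cite{MHCBD} says that $\nu(W)=1$ if and only if some singleton is persuasive.

\begin{definition}[Contagious set]\label{def:contagious}
Let $K>0$. In the network generated by $A$, a nonempty set $\cS$ is $K$-contagious if, for every $\Z$ with $\cS\subseteq\Z\subsetneq\V$, there is a node $i\notin\Z$ with $a_i(\Z)\ge K$.
\end{definition}

Equivalently, one reaches $\V$ from $\cS$ by repeatedly adding a node whose links into the current set have total strength at least $K$. The cohesive expansion of~\cite{MHCBD} is the analogous process in which that strength must exceed $a_i(\V)/2$.

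The first lemma records standard properties of the update rule, including its behavior at ties. A proof is given in Appendix~\ref{app:threshold}.

\begin{lemma}[Threshold form of the update]\label{lem:threshold}
Let $x\in\mathbb{R}^n$, $i\in\V$ and $\theta\in\mathbb{R}$.
\begin{enumerate}
\item Put $p=w_i(\{j:x_j>\theta\})$. Then $\Med_i(x;W)>\theta$ if and only if either $p>1/2$, or $p=1/2$ and $x_i>\theta$. The mirror statement holds for opinions below $\theta$.
\item If $\M$ is cohesive, then along any update sequence $\min_{j\in\M}x_j$ never decreases and $\max_{j\in\M}x_j$ never increases.
\end{enumerate}
\end{lemma}

Fix $\cS$, signs $\sigma\in\{-1,1\}^{\U}$ and a linear order $\prec$ on $\U$. For $i\in\U$, define the \emph{support} $\tau_i$ and the \emph{imbalance} $b_i$ by
\begin{equation}\label{eq:tau-b}
\tau_i=a_i(\cS)+\sum_{j\in\U:\,j\prec i}a_{ij},\qquad
b_i=\sum_{j\in\U:\,j\succeq i}a_{ij}\sigma_j .
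\end{equation}
The support counts the neighbors converted before $i$, and the imbalance is the net pull of the remaining ones. The next lemma is proved in Appendix~\ref{app:pass}.

\begin{lemma}[One-pass criterion]\label{lem:pass}
Let $\cS$ be a nonempty set in the network generated by $A$.
\begin{enumerate}
\item $\cS$ is persuasive in one pass if and only if there are $\sigma$ and $\prec$ such that
\begin{equation}\label{eq:criterion}
-\tau_i\le\sigma_ib_i<\tau_i\qquad\text{for all }i\in\U.
\end{equation}
\item In that case, with positive probability, every final opinion is the initial opinion of a member of $\cS$. In particular, $\nu(W)\le|\cS|$.
\end{enumerate}
\end{lemma}

The following lemma is the key to directed networks. It rounds fractional signs one at a time, as in~\cite{BF}, and it discards row $i$ at the moment when variable $i$ is rounded. The remaining system is therefore always square, and the ordering is produced by the rounding itself. The proof is in Appendix~\ref{app:triangular}.

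\begin{lemma}[Triangular balancing]\label{lem:triangular}
Let $M=(m_{ij})$ be a real square matrix indexed by a finite set $\U$, and let $c\in\mathbb{R}^{\U}$. Suppose that every nonempty $\F\subseteq\U$ contains an index $j$ with $|m_{ij}|\le c_i$ for all $i\in\F$. Then there are signs $\sigma\in\{-1,1\}^{\U}$ and a linear order $\prec$ on $\U$ such that
\begin{equation}\label{eq:triangular}
\Big|\sum_{j\succeq i}m_{ij}\sigma_j\Big|\le c_i+\sum_{j\prec i}|m_{ij}|\qquad\text{for all }i\in\U .
\end{equation}
\end{lemma}

For undirected networks we choose the order first and the signs afterwards. Guo, Fang and Lu~\cite[Theorem~1.1]{GFL} prove that any finite family of real vectors $v_j$ with $\|v_j\|_2\le1$ admits signs $\sigma_j$ with $\|\sum_j\sigma_jv_j\|_\infty<3\sqrt{2\pi}$. See~\cite{KL} for an elementary proof with a larger constant. Taking $v_j=3\sqrt{2\pi}\,(m_{ij}/t_i)_i$ gives the form that we need.

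\begin{lemma}[Koml\'os bound~\cite{GFL}]\label{lem:komlos}
Let $(m_{ij})$ be a finite real matrix, and let $t_i>0$ for each row $i$. If $\sum_i m_{ij}^2/t_i^2\le 1/(18\pi)$ for every column $j$, then there are signs $\sigma_j\in\{-1,1\}$ with $|\sum_jm_{ij}\sigma_j|<t_i$ for every row $i$.
\end{lemma}

A node of large degree enters many of the imbalances in~\eqref{eq:tau-b}, so the column condition in Lemma~\ref{lem:komlos} can fail badly for an arbitrary order. We use a \emph{maximum adjacency ordering from $\cS$}~\cite{TY,NI}: start with $\Z=\cS$, and repeatedly add to $\Z$ a node $i\notin\Z$ that maximizes $a_i(\Z)$. If a waiting node has already entered $k$ imbalances in an undirected unweighted network, then it has $k$ converted neighbors, so any node chosen ahead of it has support at least $k$. The column sum is thus controlled by a tail of $\sum_k k^{-2}$. Appendix~\ref{app:adjacency} makes this precise.

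\begin{lemma}[Column sums along a maximum adjacency ordering]\label{lem:adjacency}
Let $\cS$ be $K$-contagious in an undirected network, and let $\prec$ be a maximum adjacency ordering from $\cS$. Then $\tau_i\ge K$ for all $i\in\U$. Moreover, for every $j\in\U$ and every $q$ with $0\le q\le\min\{a_j(\cS),K\}$,
\[
\sum_{i\in\U:\,i\preceq j}\frac{a_{ij}^2}{\tau_i^2}\le\frac{2K+1-q}{K^2}.
\]
\end{lemma}

When the opinion starts from one individual, the first converts have too little support for Lemma~\ref{lem:komlos}. The last lemma, proved in Appendix~\ref{app:clique}, shows that the members of a clique can offset the pull $g_k$ that each of them receives from outside the clique.

\begin{lemma}[Balancing inside a clique]\label{lem:clique}
Let $m\ge1$, let $J\subseteq[-m,m]$ be a set of at most $m$ consecutive integers, and let $g_1,\dots,g_m\in J$. After relabeling the $g_k$, there are signs $\sigma_1,\dots,\sigma_m$ such that
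\[
-k\le\sigma_k\Big(g_k+\sum_{l>k}\sigma_l\Big)<k\qquad\text{for }k=1,\dots,m .
\]
\end{lemma}

\subsection{Direct influence, contagion and consensus}
Our first theorem applies to every influence network. It compares the weight of $\cS$ with the weights of individual outsiders, whose total may be arbitrarily larger.

\begin{theorem}[Persuasion by direct influence]\label{thm:direct}
Let $\cS$ be a nonempty set in an influence network $\G(W)$. Suppose that
\begin{enumerate}
\item $w_i(\cS)>w_{ii}$ for every outsider $i$; and
\item the links $(i,j)$ between distinct outsiders that satisfy $w_{ij}>w_i(\cS)$ contain no directed cycle.
\end{enumerate}
Then $\cS$ is persuasive in one pass. In particular, this holds if $w_i(\cS)>w_{ij}$ for all $i,j\in\U$. It also holds if the network is unweighted, has no self-loops, and every outsider has a link to $\cS$.
\end{theorem}

\begin{IEEEproof}
Take $A=W$. Choose $\varepsilon>0$ that is smaller than $w_i(\cS)-w_{ii}$ for all $i\in\U$, and smaller than every positive number of the form $\sum_{j\in\V}\pm w_{ij}$ with $i\in\U$. There are only finitely many such numbers. For $i,j\in\U$, put
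\[
m_{ij}=w_{ij}\ \ (j\ne i),\qquad m_{ii}=w_{ii}+\varepsilon,\qquad c_i=w_i(\cS).
\]

Let $\F\subseteq\U$ be nonempty. The links in condition~2) form an acyclic graph, so some $j\in\F$ receives none of them from $\F$. Thus $m_{ij}\le c_i$ for all $i\in\F\setminus\{j\}$, and $m_{jj}\le c_j$ by the choice of $\varepsilon$. Lemma~\ref{lem:triangular} now gives $\sigma$ and $\prec$ with $|b_i+\varepsilon\sigma_i|\le\tau_i$ for all $i\in\U$, that is,
\[
\sigma_ib_i\le\tau_i-\varepsilon\qquad\text{and}\qquad-\sigma_ib_i-\tau_i\le\varepsilon .
\]
The first inequality gives $\sigma_ib_i<\tau_i$. By~\eqref{eq:tau-b}, the left side of the second has the form $\sum_{j\in\V}\pm w_{ij}$, so it cannot be positive. Hence~\eqref{eq:criterion} holds, and Lemma~\ref{lem:pass} applies.

In both special cases, condition~1) holds and there is no link of the kind described in condition~2).
\end{IEEEproof}

\begin{remark}
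With $\cS=\{r\}$, Theorem~\ref{thm:direct} and Lemma~\ref{lem:pass} give a necessary condition for almost-sure dissensus. For every individual $r$, either someone else gives $r$ no more weight than they give themselves, or there is a cycle of other individuals in which each gives more weight to the next than to $r$.
\end{remark}

\begin{remark}
For rational $W$, the signs and the order in Theorem~\ref{thm:direct} can be found in polynomial time. One may take $\varepsilon=1/(2D)$, where $D$ is a common denominator of the weights. Each step in Appendix~\ref{app:triangular} then amounts to at most $2n$ linear feasibility problems, one for each choice of the variable to be rounded and its sign.
\end{remark}

In undirected networks, the converts can pass the opinion on, so the set need not be in contact with everyone.

\begin{theorem}[Persuasion by contagion with a constant threshold]\label{thm:contagion}
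In an undirected network with link strengths in $[0,1]$, every $114$-contagious set is persuasive in one pass.
\end{theorem}

\begin{IEEEproof}
Let $\cS\ne\V$ be $114$-contagious, and let $\prec$ be a maximum adjacency ordering from $\cS$. The supports $\tau_i$ depend only on $\prec$, and they are positive. For $i,j\in\U$, put $m_{ij}=a_{ij}$ if $i\preceq j$ and $m_{ij}=0$ otherwise, and put $t_i=\tau_i$. Lemma~\ref{lem:adjacency} with $K=114$ and $q=0$ shows that, for every $j\in\U$,
\[
\sum_{i\in\U}\frac{m_{ij}^2}{t_i^2}\le\frac{229}{114^2}<0.01763<\frac1{18\pi}.
\]
By Lemma~\ref{lem:komlos}, there are signs with $|b_i|<\tau_i$ for all $i\in\U$. This implies~\eqref{eq:criterion}, and Lemma~\ref{lem:pass} applies.
\end{IEEEproof}

The threshold is independent of $n$ and of the degrees because the Koml\'os bound is independent of the dimension. A better constant in that bound gives a better threshold. For example, the constant $6.9013$ of Akbas and Sra~\cite{AS} lowers $114$ to $96$.

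Combining the two theorems with standard constructions of dominating and contagious sets bounds the number of opinions that a network can force to survive.

\begin{corollary}[Number of surviving opinions]\label{cor:survivors}
Consider an unweighted network. Let $d_i$ be the number of out-neighbors of $i$ other than $i$, and let $\delta=\min_id_i$.
\begin{enumerate}
\item If the network has no self-loops, then
\[
\nu(W)\le\frac{1+\ln(\delta+1)}{\delta+1}\,n .
\]
\item If the network is undirected, then
\[
\nu(W)\le\sum_{i\in\V}\min\Big\{1,\frac{114}{d_i+1}\Big\}\le\frac{114\,n}{\delta+1}.
\]
\end{enumerate}
In each case, there is a persuasive set whose size obeys the same bound.
\end{corollary}

\begin{IEEEproof}
For statement~1), we use the usual random dominating set~\cite{AlonSpencer}. Select each node independently with probability $p=\ln(\delta+1)/(\delta+1)$, and then add every unselected node that has no selected out-neighbor. The resulting set is nonempty and is persuasive in one pass by Theorem~\ref{thm:direct}. Its expected size is at most $np+n(1-p)^{\delta+1}\le np+n/(\delta+1)$.

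For statement~2), we follow~\cite{ABW,Reichman}. List the nodes in a uniformly random order, and let $\cS$ consist of those preceded by fewer than $114$ of their neighbors. This set is $114$-contagious, so it is persuasive in one pass by Theorem~\ref{thm:contagion}. It contains $i$ with probability $\min\{1,114/(d_i+1)\}$.

In both cases some outcome has at most the expected size, and Lemma~\ref{lem:pass}~2) bounds $\nu(W)$.
\end{IEEEproof}

We now return to the case of a single individual, which is the case that decides almost-sure dissensus.

\begin{theorem}[Consensus on the opinion of one individual]\label{thm:single}
Consider an undirected unweighted network without self-loops. Suppose that its nodes can be listed so that, for every $k$, the $k$-th node is adjacent to at least $\min\{k-1,284\}$ of its predecessors. Let $r$ be the first node. Then $\{r\}$ is persuasive in one pass, and consensus on the initial opinion of $r$ has positive probability.
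\end{theorem}

\begin{IEEEproof}
Put $K=284$. If $n\le K$, the network is complete and Theorem~\ref{thm:direct} applies. Otherwise, let $\Q$ be the set of the first $K$ nodes. It is a clique containing $r$, and it is $K$-contagious. We will update the nodes of $\Q\setminus\{r\}$ first, and then the nodes of $\V\setminus\Q$ in a maximum adjacency ordering $\prec$ from $\Q$. For $i\notin\Q$, the quantities $\tau_i$ and $b_i$ are then the same as for the set $\cS=\Q$. They do not depend on the signs or the order inside $\Q$.

We first choose the signs outside $\Q$. Form a matrix with columns $j\in\V\setminus\Q$ and rows $i\in\V\setminus\{r\}$ as follows. For $i\notin\Q$, let $m_{ij}=a_{ij}$ if $i\preceq j$ and $m_{ij}=0$ otherwise, and let $t_i=\tau_i$. For $i\in\Q\setminus\{r\}$, let $m_{ij}=a_{ij}$ and $t_i=K/2$. Fix a column $j$ and put $q=a_j(\Q)\le K$. By symmetry, at most $q$ rows of the second kind have a nonzero entry in this column. Lemma~\ref{lem:adjacency} therefore gives
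\begin{align*}
\sum_i\frac{m_{ij}^2}{t_i^2}&\le\frac{4q}{K^2}+\frac{2K+1-q}{K^2}\le\frac{5K+1}{K^2}\\
&<0.01762<\frac1{18\pi}.
\end{align*}
By Lemma~\ref{lem:komlos}, there are signs on $\V\setminus\Q$ such that $|b_i|<\tau_i$ for all $i\notin\Q$, and such that the integers
\[
g_i=\sum_{j\notin\Q}a_{ij}\sigma_j,\qquad i\in\Q\setminus\{r\},
\]
satisfy $|g_i|<142$.

We next choose the signs and the order inside $\Q$. The $283$ numbers $g_i$ lie in $J=\{-141,\dots,141\}$, which has $283$ elements. Apply Lemma~\ref{lem:clique} with $m=283$, and number the nodes of $\Q\setminus\{r\}$ as $1,\dots,283$ according to its relabeling. Node $k$ is adjacent to $r$ and to the $k-1$ earlier nodes, so $\tau_k=k$. It is adjacent to all the later nodes of $\Q$ and has no self-loop, so $b_k=g_k+\sum_{l=k+1}^{283}\sigma_l$. The conclusion of Lemma~\ref{lem:clique} is thus~\eqref{eq:criterion} for these nodes.

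Hence~\eqref{eq:criterion} holds for every node other than $r$, and Lemma~\ref{lem:pass} gives both claims.
\end{IEEEproof}

Theorem~\ref{thm:single} covers every outcome of preferential attachment that starts from a complete graph and gives each new node at least $284$ distinct neighbors. It also covers ring lattices in which each node is joined to its $284$ nearest nodes on each side, with any set of shortcuts added. In the latter networks the list can start anywhere, so every individual wins with positive probability.

\subsection{Further analysis: Sharpness of the conditions}
The following examples show which features of the theorems are necessary. Statements~1)--4) allow arbitrary update sequences, while statement~5) concerns one pass only.

\begin{proposition}[Limits of persuasion]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item If $n$ is even and $w_{ij}=1/n$ for all $i,j$, then no singleton is persuasive.
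\item For every $\lambda\in(0,1)$, there are arbitrarily large networks with a node $r$ such that $w_{ii}=0$ and $w_{ir}\ge\lambda w_{ij}$ for all $i,j\ne r$, but $\{r\}$ is not persuasive.
\item For every odd $\delta\ge3$ and every $\ell\ge2$, there is a connected undirected unweighted network on $n=\ell(\delta+1)$ nodes, each with a self-loop and $\delta$ other neighbors, in which $\nu(W)\ge n/(\delta+1)$ and every persuasive set has at least $n/(\delta+1)$ nodes.
\item There is a connected undirected unweighted network without self-loops in which no singleton is persuasive.
\item For every integer $K\ge1$, there is a directed unweighted network with a $K$-contagious set that is not persuasive in one pass.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We use two consequences of Lemma~\ref{lem:threshold} for states in $\{-1,0,1\}^n$. A cohesive set whose members share an opinion keeps it forever. Also, a node can switch to $0$ only if it gives positive weight to a holder of $0$, since otherwise its own opinion has weight at least $1/2$ or the opposite one has weight more than $1/2$.

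For statement~1), some $n/2$ of the $n-1$ outsiders share a sign, and they form a cohesive set.

For statement~2), let $d$ be odd and take $d+1$ outsiders. Each gives weight $1/(d+\lambda)$ to each of the other $d$, and weight $\lambda/(d+\lambda)$ to $r$. The weights of $r$ are arbitrary. As long as no outsider holds $0$, every outsider sees at least $(d+1)/2$ others with a common sign. Their total weight exceeds $1/2$ because $\lambda<1$. So no outsider ever adopts $0$.

For statement~3), write $\delta+1=2h$. Take $\ell$ complete graphs on $2h$ nodes, with all self-loops. Delete one edge $u_kv_k$, where $u_k\neq v_k$, from the $k$-th of them, and join $v_k$ to $u_{k+1}$, with indices taken modulo $\ell$. The network is connected, and every node has $2h$ neighbors including itself. Let $B_k$ be the $k$-th block without $v_k$. It is a clique on $2h-1$ nodes, so any $h$ of its nodes form a cohesive set. A persuasive set must meet each $B_k$, since otherwise $h$ nodes of $B_k$ share a sign. Now let the initial opinions be distinct. The node with the middle opinion in $B_k$ is the lowest of the top $h$ nodes and the highest of the bottom $h$ nodes. By Lemma~\ref{lem:threshold}~2), its opinion never changes. Hence at least $\ell$ opinions survive.

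For statement~4), join two disjoint $4$-cycles by one edge, and suppose that some singleton $\{r\}$ converts the network. Let $u,v_1,v_2,v_3$ be the consecutive nodes of the cycle not containing $r$, where $u$ lies on the joining edge. The first node of this cycle to adopt $0$ must be $u$. The sets $\{v_1,v_2\}$ and $\{v_2,v_3\}$ are cohesive, so neither of them ever shares a nonzero opinion. Just before $u$ adopts $0$, we therefore have $x_{v_1}=x_{v_3}\ne0$. But $u$ gives weight at least $2/3$ to this opinion, a contradiction.

For statement~5), take a set $X$ of $2K+1$ nodes, and let $T_1,\dots,T_m$ be all its subsets of size $K+1$. Add disjoint layers $L_0,\dots,L_m$ of $K$ nodes each. The nodes of $L_0$ have only self-loops. For $k\ge1$, each node of $L_k$ has links to all of $L_{k-1}\cup T_k$. Each node of $X$ has links to all of $L_m$. Then $L_0$ is $K$-contagious. Suppose that a single pass converts the network, and consider the first update in $X$. Some node of $L_m$ has adopted $0$ before it. Going backwards through the layers, the same is true of some node of every $L_k$. Until then, the nodes of $X$ hold their initial signs, and some $T_k$ consists of nodes with a common sign. The nodes of $L_k$ give this sign weight more than $1/2$, so none of them can have adopted $0$, a contradiction.
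\end{IEEEproof}

By statements~1) and~2), the strict inequality for self-weights and the weight ratio one in Theorem~\ref{thm:direct} are both best possible. Statement~1) also shows that Theorem~\ref{thm:single} fails if self-loops are allowed. By statement~3), Corollary~\ref{cor:survivors}~2) is tight up to the factor $114$. By statement~4), neither $114$ nor $284$ can be replaced by $1$ in Theorems~\ref{thm:contagion} and~\ref{thm:single}. By statement~5), the one-pass conclusion of Theorem~\ref{thm:contagion} fails for directed networks with any constant threshold.

\section{Conclusion}
We have given structural conditions under which a moderate opinion can take over a network in the weighted-median opinion dynamics. In any network, it is enough that its holders together outweigh each single outsider in the eyes of every outsider. In undirected networks with link strengths at most one, it is enough that they percolate under a constant threshold. These conditions yield broad classes of networks in which consensus has positive probability. They also determine, up to a constant factor, how many opinions an undirected unweighted network of given size and minimum degree can force to survive.

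Several questions remain open. For unweighted networks, we only know that the best integer threshold in Theorem~\ref{thm:contagion} lies between $2$ and $114$. Our examples against threshold one rely on ties. We do not know whether every individual is persuasive in every connected undirected unweighted network that has odd degrees and no self-loops. For directed networks, we do not know whether the logarithm in Corollary~\ref{cor:survivors}~1) is needed, or whether repeated updates restore a constant threshold.

\appendices

\section{Proof of Lemma~\ref{lem:threshold}}\label{app:threshold}
Let $\underline z$ be the smallest entry $z$ of $x$ with $w_i(\{j:x_j\le z\})\ge1/2$. Let $\overline z$ be the largest entry $z$ with $w_i(\{j:x_j\ge z\})\ge1/2$. The weight strictly below $\underline z$ is less than $1/2$, so $\underline z\le\overline z$. By Definition~\ref{def:model}, the weighted medians are the entries of $x$ in $[\underline z,\overline z]$. Since $x_i$ is itself an entry,
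\[
\Med_i(x;W)=\max\{\underline z,\min\{x_i,\overline z\}\}.
\]
This exceeds $\theta$ exactly when $\underline z>\theta$, or when both $x_i>\theta$ and $\overline z>\theta$. Now $\underline z>\theta$ is equivalent to $p>1/2$, and $\overline z>\theta$ is equivalent to $p\ge1/2$. This proves statement~1). The mirror statement follows on replacing $x$ by $-x$.

For statement~2), let $\theta<\min_{j\in\M}x_j$ and $i\in\M$. Then $p\ge w_i(\M)\ge1/2$ and $x_i>\theta$, so $\Med_i(x;W)>\theta$. Hence an update cannot lower the minimum over $\M$. The maximum is treated in the same way.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:pass}}\label{app:pass}
Condition~\eqref{eq:criterion} is unchanged when a row of $A$ is multiplied by a positive number, so we may assume that $A=W$.

Start from the state equal to $0$ on $\cS$ and to $\sigma$ on $\U$, and update the outsiders in the order $\prec$. The pass ends in consensus on $0$ if and only if every update returns $0$. Suppose that the updates before that of $i$ have done so. Let $p_i$ and $q_i$ be the weights that $i$ then gives to the opinions $\sigma_i$ and $-\sigma_i$. We have
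\[
p_i+q_i+\tau_i=1,\qquad p_i-q_i=\sigma_ib_i .
\]
By Lemma~\ref{lem:threshold}~1) with $\theta=0$, the update of $i$ returns $0$ if and only if $p_i<1/2$ and $q_i\le1/2$. These two inequalities are equivalent to $\sigma_ib_i<\tau_i$ and $-\sigma_ib_i\le\tau_i$ respectively. This proves statement~1).

For statement~2), let $X_{\cS}=\{x_j(0):j\in\cS\}$, and let $\alpha$ and $\beta$ be its minimum and maximum. With probability at least $1/n!$, all the outsiders with $\sigma_i=1$ start above $\beta$, and all those with $\sigma_i=-1$ start below $\alpha$. Independently, with probability $n^{-|\U|}$, the first $|\U|$ updates follow $\prec$. Assume that both events occur, and suppose that the outsiders before $i$ have adopted values in $X_{\cS}$. Then $i$ gives weight $p_i<1/2$ to the opinions on its own side of $[\alpha,\beta]$, and weight $q_i\le1/2$ to those on the other side. By Lemma~\ref{lem:threshold}~1) with $\theta=\beta$ and $\theta=\alpha$, its new opinion lies in $[\alpha,\beta]$. The new opinion is an entry of the current state, so it belongs to $X_{\cS}$. By induction, all the opinions lie in $X_{\cS}$ after the pass, and later updates introduce no new values.\hfill$\blacksquare$

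\section{Proof of Lemma~\ref{lem:triangular}}\label{app:triangular}
We construct the order from its last element to its first. We maintain a set $\F\subseteq\U$ of indices not yet placed, and a vector $y\in[-1,1]^{\U}$ such that
\begin{equation}\label{eq:invariant}
y_j=\sigma_j\ \ (j\notin\F),\qquad |(My)_i|\le c_i\ \ (i\in\F),
\end{equation}
where the $\sigma_j$ are the signs chosen so far. The hypothesis applied to singletons gives $c\ge0$, so we can start with $\F=\U$ and $y=0$.

Suppose that $\F$ is nonempty. Let $P$ be the set of all the vectors in $\mathbb{R}^{\U}$ that satisfy~\eqref{eq:invariant}, whether or not they lie in $[-1,1]^{\U}$. It is convex and contains $y$. We claim that $P$ contains a vector $z$ with $\max_{j\in\F}|z_j|\ge1$. Let $M_{\F}$ be the principal submatrix of $M$ on $\F$.

If $M_{\F}$ is singular, there is a nonzero vector $v$, supported on $\F$, with $(Mv)_i=0$ for all $i\in\F$. Then $y+tv\in P$ for every $t\in\mathbb{R}$, and the claim follows.

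If $M_{\F}$ is invertible, there is a vector $z^*$ that agrees with $y$ outside $\F$ and satisfies $(Mz^*)_i=0$ for all $i\in\F$. Choose $j\in\F$ with $|m_{ij}|\le c_i$ for all $i\in\F$, and let $e_j$ be the $j$-th unit vector. For $i\in\F$ we have $(M(z^*\pm e_j))_i=\pm m_{ij}$, so both $z^*+e_j$ and $z^*-e_j$ lie in $P$. Their $j$-th coordinates differ by $2$, so one of these has absolute value at least $1$. This proves the claim.

By continuity, the segment from $y$ to $z$ contains a point $y'\in P$ with $\max_{j\in\F}|y'_j|=1$. Choose $i\in\F$ with $|y'_i|=1$, and put $\sigma_i=y'_i$. Place $i$ after all the other members of $\F$ and before all the indices placed so far. Then
\[
\sum_{j\succeq i}m_{ij}\sigma_j=(My')_i-\sum_{j\in\F\setminus\{i\}}m_{ij}y'_j .
\]
Since $|(My')_i|\le c_i$ and $|y'_j|\le1$, inequality~\eqref{eq:triangular} holds for $i$, whatever choices are made later. The pair $(\F\setminus\{i\},y')$ again satisfies~\eqref{eq:invariant}, with $y'\in[-1,1]^{\U}$. After $|\U|$ steps every index has been placed.\hfill$\blacksquare$

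\section{Proof of Lemma~\ref{lem:adjacency}}\label{app:adjacency}
If $i$ is added to the current set $\Z$, then $\tau_i=a_i(\Z)=\max_{k\notin\Z}a_k(\Z)$. This is at least $K$ because $\cS$ is $K$-contagious.

Fix $j\in\U$, and let $i_1\prec\dots\prec i_p=j$ be all the outsiders up to $j$. Put $s_0=a_j(\cS)$ and $s_k=s_{k-1}+a_{ji_k}$. When $i_k$ was chosen, the node $j$ was also a candidate, with $a_j(\Z)=s_{k-1}$. Hence $\tau_{i_k}\ge\max\{K,s_{k-1}\}$. By symmetry, $a_{i_kj}=s_k-s_{k-1}\in[0,1]$. In particular, $s-1\le s_{k-1}$ for all $s\in[s_{k-1},s_k]$. Therefore
\[
\frac{a_{i_kj}^2}{\tau_{i_k}^2}\le\frac{s_k-s_{k-1}}{\max\{K,s_{k-1}\}^2}\le\int_{s_{k-1}}^{s_k}\frac{ds}{\max\{K,s-1\}^2}.
\]
Since $s_0\ge q$ and $q\le K$, the sum of these terms over $k$ is at most
\[
\int_q^\infty\frac{ds}{\max\{K,s-1\}^2}=\frac{K+1-q}{K^2}+\frac1K ,
\]
which is the stated bound.\hfill$\blacksquare$

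\section{Proof of Lemma~\ref{lem:clique}}\label{app:clique}
We use induction on $m$. If $m=1$, then $|g_1|\le1$, and any sign with $\sigma_1g_1\le0$ will do.

Let $m\ge2$ and $h=\lceil m/2\rceil<m$. Split $J$ into two runs of at most $h$ consecutive integers each, one of which may be empty. One run, say $J'$, contains $g_k$ for at least $h$ indices $k$. Relabel so that $g_1,\dots,g_h\in J'$.

Write $T_k=\sum_{l>k}\sigma_l$. We choose $\sigma_m,\sigma_{m-1},\dots,\sigma_{h+1}$ in turn so that
\begin{equation}\label{eq:window}
J+T_k\subseteq[-k,k]\qquad\text{for }k=m,m-1,\dots,h .
\end{equation}
This holds for $k=m$ because $T_m=0$. Suppose that it holds for some $k\ge h+1$. Then $|J|\le2h\le2k-2$, so at least three of the $2k+1$ integers in $[-k,k]$ lie outside $J+T_k$. At least two of them lie on the same side of it. If $J+T_k\subseteq[-k,k-2]$, take $\sigma_k=1$. Otherwise $J+T_k\subseteq[-k+2,k]$, and we take $\sigma_k=-1$. In both cases~\eqref{eq:window} holds for $k-1$, and
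\[
-k\le\sigma_k(g_k+T_k)\le k-2 .
\]
This gives the required inequalities for all $k>h$.

Finally, the numbers $g_1+T_h,\dots,g_h+T_h$ lie in $J'+T_h$, which is a set of at most $h$ consecutive integers in $[-h,h]$. The induction hypothesis applied to these numbers gives a relabeling of $g_1,\dots,g_h$ and signs $\sigma_1,\dots,\sigma_h$ that satisfy the remaining inequalities.\hfill$\blacksquare$

\end{document}
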